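# Converse Convexity Theorems for Analytic Consensus Protocols with Switching Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convexity is the classical sufficient condition for nonlinear consensus under switching topologies. We prove local converses for agents in $\mathbb R^m$ that interact through one real analytic pairwise coupling, under which a single follower converges exponentially to a nearby leader. Call a block of coordinates convex if its velocity is a positive multiple of the difference to the neighbor, up to a remainder quadratic in that difference. If the consensus states are stable uniformly over networks of all sizes, then near every point of a dense open set the coupling is, in suitable coordinates, a product of convex blocks. If consensus is merely reached in all uniformly quasi-strongly connected networks, and either $m\le 3$ or the linearization has simple eigenvalues, the same holds with a triangular cascade in place of the product. Both normal forms are locally sufficient. For every $m\ge4$ we give a polynomial protocol that reaches consensus on a compact invariant domain and is nowhere such a cascade. In every dimension, consensus under uniform strong connectivity forces a non-strict Lyapunov function of maximum type to exist near every point of a dense open set.

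## 1 Introduction

A distributed control law is usually designed before the network is known. It should work for any number of agents and for any sufficiently connected pattern of communication. Consensus, where the states of the agents are to approach each other, is the basic problem in which this requirement has been studied.

For linear averaging, the role of connectivity is well understood [1,2]. The standard nonlinear results [3,4] add a convexity assumption: each agent moves into the convex hull of its own state and those of its neighbors. The hull can be deformed, or replaced by a coordinate box [5,6].

Thunberg and Hu [7], see also [8], replaced convexity by two kinds of Lyapunov functions. A function of one state, maximized over the agents, gives consensus under uniform strong connectivity. A function of two states, maximized over pairs, gives stability as well, and needs only uniform quasi-strong connectivity. Their non-convex examples of nonlinearly scaled states and of an axis-angle law on $SO(3)$ are treated with functions of the first kind only.

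All these conditions on the dynamics are sufficient ones, and the necessity statements in [3,4,6,7] concern the graph. They leave open how far beyond convexity a consensus protocol can go, and whether the stronger connectivity in the non-convex examples is needed.

Here we answer these questions locally, for analytic pairwise couplings with a stable linearization. No symmetry, gradient structure or robustness to perturbations is assumed. Our first theorem states that stability, uniformly over all networks, forces a product of convex blocks near generic points. The second states that convergence alone, under quasi-strong connectivity, forces a cascade of such blocks if $m\le3$ or the eigenvalues are simple. This covers all such laws in the plane, in space, on the two-sphere and on $SO(3)$. The third theorem shows that the bound $m\le3$ is sharp. The fourth recovers a local Lyapunov function of one state from consensus under strong connectivity.

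As applications, both examples from [7] mentioned above fail under quasi-strong connectivity. An attitude law based on vector measurements fails even under strong connectivity, in arbitrarily small regions, although its linearization reaches consensus.

Several ideas come from other fields. Normals of invariant regions are known to be left eigenvectors for diffusion systems and conservation laws [10,11]. For couplings $h(y)-h(x)$ with simple eigenvalues, our product condition is the one defining Temple systems [12]. Our free vector fields and our accessibility arguments are modeled on the Lie saturate and on Krener's theorem, see [13]. The pair function in the counterexample is a quotient like those in [14,15]. The main new steps are a splitting theorem for the invariant sets of an arbitrary analytic coupling, repeated eigenvalues included, and a construction that turns a shortage of invariant sets into a periodic solution.

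## 2 Preliminaries

### 2.1 Dynamics

Let $\Omega\subset\mathbb R^m$ be open. We consider
$$\dot x_i=\sum_{j=1}^n a_{ij}(t)f(x_i,x_j),\qquad x_i\in\Omega,\quad i=1,\dots,n.\tag{1}$$
The following assumption is in force throughout.

**Assumption 1.** The *coupling* $f:\Omega\times\Omega\to\mathbb R^m$ is real analytic and $f(x,x)=0$. All eigenvalues of $A(x)=D_yf(x,y)|_{y=x}$ have positive real parts.

We regard $f(x,y)$ as a tangent vector at $x$, so our local statements also apply on analytic manifolds. The solution of $\dot u=f(u,y)$, $u(0)=x$, is denoted by $\phi^y_t(x)$. It describes an agent that *follows* a neighbor resting at $y$.

### 2.2 Connectivity

A *network* consists of a number $n$ and piecewise constant weights $a_{ij}(t)\ge0$, $t\ge 0$, with finitely many values and a positive dwell time. Its graph at time $t$ has the edge $(j,i)$ if $a_{ij}(t)>0$.

**Definition 2.** A network is *uniformly strongly connected* if there is $T>0$ such that, in the union of the graphs over any $[t,t+T)$, every node has a directed path to every other node. It is *uniformly quasi-strongly connected* if in each such union some node has a path to every other node.

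### 2.3 Some special coordinates and functions

For a map $\xi^a$ with values in $\mathbb R^{m_a}$, $m_a\ge1$, we write
$$\Delta^a=\xi^a(y)-\xi^a(x),\qquad f^a=D\xi^a(x)f(x,y).$$

**Definition 3.** An analytic submersion $\xi^a$ is a *convex factor* if there are a continuous function $\mu_a>0$ and a constant $C$ such that
$$|f^a-\mu_a(x,y)\Delta^a|\le C|\Delta^a|^2.\tag{2}$$
The coupling is a *convex product near* $c$ if there are analytic coordinates $(\xi^1,\dots,\xi^k)$ near $c$ whose blocks are all convex factors. It is a *convex cascade near* $c$ if the blocks instead satisfy
$$|f^a-\mu_a(x,y)\Delta^a|\le C|\Delta^a|^2+C\sum_{b<a}|\Delta^b|.\tag{3}$$

The gains $\mu_a$ may depend on all coordinates. The next definition gives non-strict versions of the two tools of [7].

**Definition 4.** A *state function* on an open set $U$ is an analytic $V:U\to\mathbb R$ without critical points such that, for some continuous $\mu>0$,
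$$dV(x)f(x,y)\le\mu(x,y)\,(V(y)-V(x)),\qquad x,y\in U.\tag{4}$$
A *pair function* on $U$ is a continuous $W:U\times U\to[0,\infty)$, vanishing exactly on the diagonal, such that $\max_{i,j}W(x_i,x_j)$ is non-increasing along all solutions in $U$ of all networks.

Inequality (4) makes $\max_iV(x_i)$ non-increasing.

### 2.4 Stability

**Definition 5.** Let $O\subset\Omega$ be open.

1. A point $c$ is *network-stable* if for every $\varepsilon>0$ there is $\delta>0$ such that, in every network, agents that all start in $B_\delta(c)$ remain in $B_\varepsilon(c)$.
2. The coupling *reaches consensus in $O$ under (quasi-)strong connectivity* if, in every uniformly (quasi-)strongly connected network, $x_i-x_j\to0$ for all $i,j$ whenever the agents remain in a compact subset of $O$.
3. A *disagreement cycle in* $O$ is a periodic solution with all agents in $O$ and not in consensus, for a periodic network with weights in $\{0,1\}$. It is *(quasi-)strongly connected* if the network is uniformly so.

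Property 2 excludes the corresponding disagreement cycles.

## 3 Main results

In this section $O$ is any open subset of $\Omega$.

**Theorem 6.**

1. *If every point of $O$ is network-stable, then $f$ is a convex product near every point of a dense open subset of $O$. It suffices to require stability for networks with weights in $\{0,1\}$ whose graph is undirected and connected at all times.*
2. *If $f$ is a convex product near $c$, then $c$ is network-stable. Moreover, $c$ has a neighborhood that is invariant for all networks and carries a pair function. Solutions starting there converge exponentially to a consensus point in every uniformly quasi-strongly connected network.*

**Theorem 7.**

1. *Suppose that $m\le3$, or that $A$ has simple eigenvalues on a dense subset of $O$. If $O$ contains no quasi-strongly connected disagreement cycle, then $f$ is a convex cascade near every point of a dense open subset of $O$.*
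2. *For any $m$, if $f$ is a convex cascade near $c$, then it reaches consensus in a neighborhood of $c$ under quasi-strong connectivity.*

**Theorem 8.** *For every $m\ge4$ there are a polynomial coupling on $\mathbb R^m$ and a compact convex set $D$ with nonempty interior, invariant for all networks, with the following properties. Solutions starting in $D$ converge exponentially to a consensus point in every uniformly quasi-strongly connected network. The coupling has no convex factor on any nonempty open set, and so is nowhere a convex cascade.*

**Theorem 9.** *If $O$ contains no strongly connected disagreement cycle, then there is a state function near every point of a dense open subset of $O$.*

**Remark 10.** A pair function on $O$ makes every $c\in O$ network-stable, as one sees by adding an isolated agent at $c$. Hence Theorem 6 also determines, near generic points, which couplings admit a pair function. In the direction opposite to Theorem 9, inequality (4) makes the values $V(x_i)$ reach consensus under strong connectivity, by [9, Theorem 9].

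**Remark 11.** The converses use networks of all sizes, with arbitrary dwell times and periods. We do not claim that the cycles are attracting. We also leave open whether Theorem 6(1) holds at every point when eigenvalues coincide.

For simple eigenvalues there is no exceptional set.

**Corollary 12.** *Suppose that $A(c)$ has simple eigenvalues. All points of some neighborhood of $c$ are network-stable if and only if $f$ is a convex product near $c$. The coupling reaches consensus in some neighborhood of $c$ under quasi-strong connectivity if and only if it is a convex cascade near $c$.*

## 4 Examples and interpretations

### 4.1 Convexity

The coupling $\mu(x,y)(y-x)$ with $\mu>0$ satisfies the assumption of [4] and is a product with one block. So is the Riemannian law $f(x,y)=\log_xy$. The remainder in (2) accommodates curvature and changes of coordinates within a block. In a scalar block it can be absorbed in $\mu_a$. Thus products of scalar blocks satisfy, in suitable coordinates, a box condition as in [6].

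### 4.2 Nonlinear scaling

Let $m\ge2$ and
$$f(x,y)=h(y)-h(x),\qquad h(x)=\varphi(|x|^2)\,x,$$
where $\varphi$ is analytic near $0$ and $\varphi(0)>0$. On small balls about the origin, this law reaches consensus under strong connectivity [7, Section 4.3].

Away from the origin it is a convex cascade. After a rotation, write $x=(u,s)$ and $y=(u',s')$ with scalars $s,s'>0$, and take $\xi^1=u/s$ and $\xi^2=s$. Then $f^1=\varphi(|y|^2)(s'/s)\Delta^1$, and (3) for the last block follows from Taylor's formula. At the origin the situation is different.

**Proposition 13.** *If $\varphi$ is not constant, then every ball about the origin contains a quasi-strongly connected disagreement cycle.*

So the connectivity assumption in [7] cannot be weakened to quasi-strong connectivity for any nonlinear analytic scaling. The example also shows that local cascades on a dense set do not imply consensus in the whole region.

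### 4.3 The axis-angle law on SO(3)

The law of [7, Section 4.5] is $f(x,y)=L_x(y-x)$ on the ball $|x|<\pi$ in $\mathbb R^3$, where $L_x$ maps the angular velocity to $\dot x$. For $\theta=|x|>0$, the eigenvalues of $A(x)=L_x$ are
$$1,\qquad \tfrac\theta2\cot\tfrac\theta2\pm \mathrm i\tfrac\theta2 .$$
In a cascade, $A$ is block triangular with scalar diagonal blocks, so its eigenvalues are real. By Theorem 7, every nonempty open subset of the ball contains a quasi-strongly connected disagreement cycle.

### 4.4 Vector measurements on SO(3)

Let $b_l$ be unit vectors and $\rho_l>0$, and consider
$$\dot R_i=R_i\widehat\omega_i,\qquad \omega_i=\sum_ja_{ij}(t)\sum_l\rho_l\,(R_j^Tb_l)\times(R_i^Tb_l).$$
Laws of this type are studied on undirected graphs in [16]. Suppose that $Q=\sum_l\rho_lb_lb_l^T$ has distinct eigenvalues, with orthonormal eigenvectors $e_1,e_2,e_3$.

A neighbor at $\exp(\widehat\delta)R_i$ contributes $((\operatorname{tr}Q)I-Q)\delta+O(|\delta|^2)$ to $R_i\omega_i$. Hence $A$ has distinct positive eigenvalues, with eigenvector fields $X_l(R)=\widehat e_lR$. The linearization at consensus consists of three ordinary linear consensus systems.

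Both sides of (4) vanish at $y=x$, so the differential of a state function is a left eigenvector of $A$. Locally it would annihilate two of the fields $X_l$. It would then annihilate their bracket, which is the third field up to sign. Thus no state function exists. By Theorem 9, every nonempty open subset of $SO(3)$ contains a strongly connected disagreement cycle.

### 4.5 Non-convexity

The coupling of Theorem 8 is as follows. Write $x=(\eta,v,z)\in\mathbb C\times\mathbb R\times\mathbb R^{m-3}$ and $y=(\eta',v',z')$. Put $r=(2-v)(z_1'-z_1)$ and
$$
\begin{aligned}
f^\eta&=(1+\mathrm ir)(\eta'-\eta),\\
f^v&=(1+r^2)v'-v,\\
f^{z_l}&=(l+1)(z_l'-z_l)+(1-z_l)|\eta'-\eta|^2,
\end{aligned}\tag{5}
$$
$$D=\{|\eta|^2\le v,\ \ 1\le v\le2,\ \ 0\le z_l\le1\text{ for all }l\}.$$
Disagreement in $\eta$ drives $z_1$, and disagreement in $z_1$ rotates the velocity of $\eta$. Neither can therefore come first in a cascade. The growth of $v$ compensates for the rotation.

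## 5 Proofs

We first prove the sufficiency statements and Theorem 8. We then develop the tools for the converses.

**Lemma 14.** *Let the agents of a uniformly quasi-strongly connected network remain in a compact set. Let $W\ge0$ be $C^1$, symmetric and zero on the diagonal, and let $\mu>0$ be continuous. Suppose that for all $i,j,l$*
$$D_1W(x_i,x_j)f(x_i,x_l)\le\mu(x_i,x_l)\big(W(x_l,x_j)-W(x_i,x_j)\big)+\beta(t),$$
*where $\beta\ge0$ decays exponentially. Then every $W(x_i,x_j)$ decays exponentially.*

*Proof.* Put $W_{ij}=W(x_i,x_j)$ and $b_{il}=a_{il}\mu(x_i,x_l)$. For $i\ne j$,
$$\dot W_{ij}\le\sum_lb_{il}(W_{lj}-W_{ij})+\sum_lb_{jl}(W_{il}-W_{ij})+C\beta(t).$$
The associated homogeneous equation is a linear consensus system on pairs, in which the diagonal pairs form one leader with value $0$. If node $q$ has paths to $i$ and $j$ in a union graph, then $(q,q)$ has a path to $(i,j)$ in the union graph of pairs. By the dwell time, the integrated weights of these edges over a slightly longer window are bounded below. The homogeneous system is therefore uniformly exponentially stable [2]. It is cooperative, so comparison and variation of constants give the claim. ∎

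*Proof of Theorems 6(2) and 7(2).* Let $W^a(x,q)=|e|^2$, where $e=\xi^a(x)-\xi^a(q)$. By (3),
$$D_1W^a(x,q)f(x,y)\le\mu_a\big(W^a(y,q)-W^a(x,q)\big)-(\mu_a-2C|e|)|\Delta^a|^2+2C|e|\sum_{b<a}|\Delta^b|.$$
On a small neighborhood of $c$ we have $2C|e|\le\mu_a$. Lemma 14, applied for $a=1,\dots,k$ in turn, shows that all differences decay exponentially. So do the velocities, and the agents converge to a common point.

For a product the last sum is absent. Taking $q=c$ shows that $\max_iW^a(x_i,c)$ is non-increasing. Hence products of small balls about the points $\xi^a(c)$ are invariant. Likewise, $\max_aW^a$ is a pair function. ∎

*Proof of Theorem 8.* For (5) we have $A=\operatorname{diag}(1,1,1,2,\dots,m-2)$. For $q\in\mathbb C$ put $e=\eta-q$, $e'=\eta'-q$ and $w_q(x)=|e|^2/v$. Expanding the square verifies that
$$dw_q(x)f(x,y)=w_q(y)-w_q(x)-v'\Big|\frac{e'}{v'}-(1-\mathrm ir)\frac ev\Big|^2.\tag{6}$$
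The constraints $1\le v\le2$ and $0\le z_l\le1$ are preserved, since the velocities do not point outward on their faces. By (6) with $q=0$, the constraint $|\eta|^2\le v$ is preserved too.

By (6), Lemma 14 applies to $W(x,y)=|\eta-\eta'|^2/(vv')$ with $\mu=1$ and $\beta=0$. It then applies to each $(z_l-z_l')^2$, and finally to $(v-v')^2$. This proves exponential convergence.

Suppose that $\xi$ is a convex factor on a small box, which we may take inside $\{v\ne0,2\}\cap\bigcap_l\{z_l\ne1\}$. Then $D\xi\,A=\mu(x,x)D\xi$, so $\xi$ depends either on one $z_l$ only or on $(\eta,v)$ only. The first case contradicts (2) when $z'=z$ and $\eta'\ne\eta$.

In the second case, taking $y$ to differ from $x$ only in $z_1$ gives $\partial_v\xi=0$. Now fix $z_1'\ne z_1$ and let $\eta'\to\eta$ in (2). This gives $D_\eta\xi\circ(1+\mathrm ir-\mu)=0$, with $\mu$ real and $r\ne0$. Thus $D\xi=0$, a contradiction. ∎

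We turn to invariant sets in the state space of one agent.

**Definition 15.** Let $U\subset\Omega$ be open. A set $K\subset U$ is *invariant in* $U$ if, for $x,y\in K$, the forward trajectory $\phi_t^y(x)$ stays in $K$ as long as it stays in $U$. It is a *body in* $U$ if it is also the closure in $U$ of its interior.

The closure in $U$ of an open invariant set is a body. The intersection of a body with an open $U'\subset U$ is a body in $U'$.

For $x\in K$, let $N_K(x)$ be the cone of covectors $\nu$ such that $\nu(y-x)\le C|y-x|^2$ for some $C$ and all $y\in K$ near $x$. A boundary point $x$ is *regular* if $N_K(x)$ is a ray and $K$ contains a ball with $x$ on its boundary. A generator of this ray is called a *normal*. These notions do not depend on the choice of analytic coordinates.

**Lemma 16.** *Let $K$ be a body in $U$.*

1. *$N_K(x)=\{\nu:\nu f(x,y)\le0\text{ for all }y\in K\}$. In particular, $N_K$ has closed graph.*
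2. *A normal at a regular point $x$ is a left eigenvector of $A(x)$.*
3. *If a $C^1$ vector field $X$ satisfies $\nu X\le0$ for the normals at all regular points, then its forward flow in $U$ preserves $K$.*

*Proof.* Fix $x$, and let $P$ be the closed convex cone on the right in 1. Invariance gives $N_K(x)\subset P$. Since $f(x,y)=A(x)(y-x)+O(|y-x|^2)$, we also have $PA\subset N_K(x)$. This proves 2.

The map $\phi_t^x$ fixes $x$, has derivative $e^{-tA}$ there, and sends points of $K$ near $x$ into $K$. Hence $N_K(x)e^{-tA}\subset N_K(x)$. For $\nu\in P$ it follows that
$$\nu A^{-1}=\int_0^\infty t\,\nu Ae^{-tA}\,dt\in P .$$
So $\nu\in PA\subset N_K(x)$, which proves 1. It also gives
$$\nu(y-x)\le C|\nu||y-x|^2\qquad(y\in K\text{ near }x),\tag{7}$$
with $C$ locally uniform in $x$.

The cone $N_K(x)$ contains no line. Otherwise $K$ would lie, near $x$, in a hypersurface $\{y:\nu f(x,y)=0\}$, whereas interior points accumulate at $x$.

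Since $N_K$ is convex-valued with closed graph, it is Clarke's normal cone. A closed set whose Clarke normal cone contains no line is locally, in suitable linear coordinates, the epigraph of a Lipschitz function $\psi$ [17]. By (7), $\psi+C'|\cdot|^2$ is convex for some $C'$. Alexandrov's theorem then shows that almost every point of the graph is regular.

The generalized gradient of $\psi$ is the convex hull of limits of gradients taken outside any null set [18, Theorem 2.5.1]. So the hypothesis of 3 gives $\nu X(x)\le0$ for all $x\in K$ and all $\nu\in N_K(x)$. This is the Bony–Brezis criterion for forward invariance [19]. ∎

An analytic vector field on $U$ is called *free* if its forward flow preserves every body in every open subset of $U$. The next proposition holds for all couplings, and is the central step.

**Proposition 17.** *Every nonempty open subset of $\Omega$ contains a nonempty open set $U$ with analytic coordinates $(\xi^1,\dots,\xi^k,w)$, where $k\ge0$ and $w$ may be absent, such that:*

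1. *the fields $\pm\partial/\partial w_l$ are free;*
2. *for each $a$, either $\xi^a$ is a convex factor, or there is a nowhere vanishing free field $Z_a$ with components in the block $\xi^a$ only;*
3. *$D\xi^aA=\lambda_aD\xi^a$ for scalar functions $\lambda_a$;*
4. *if $k\ge1$, there is a state function on $U$.*

*Proof.* Consider lists $E_1,\dots,E_k$ of nonzero analytic subbundles of $T^*U$ whose sum is direct. Call a list *admissible* if every normal of every body in every open subset of $U$ lies in some $E_a$. We then say that the normal, and its base point, have *type* $a$.

The list consisting of $T^*U$ is admissible. Among all nonempty open subsets $U$ of the given set and all admissible lists, choose one that minimizes $\sum_a(\operatorname{rank}E_a)^2$. We may shrink $U$ freely, and minimality gives the following.

> **(M)** On no nonempty open subset of $U$ do all normals of type $a$ lie in a union of proper analytic subbundles of $E_a$ whose sum is direct.

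The empty union is included here.

**Part 1: Integrability.** Let $x$ be a regular point of type $a$ of a body $K$, with normal $\nu$. Since $N_K$ has closed graph, unit normals at nearby regular points are close to $\nu/|\nu|$. They therefore have type $a$ too.

Let $X,Y$ be analytic fields annihilated by $E_a$. By Lemma 16(3), the flows of $\pm X$ and $\pm Y$ preserve $K$ near $x$. Their commutators give points $x\pm s^2[X,Y](x)+O(s^3)$ in $K$, so $\nu[X,Y](x)=0$.

By (M), all of $E_a$ annihilates $[X,Y]$. By the Frobenius theorem, $E_a$ is locally spanned by the differentials of the components of an analytic submersion $\xi^a$. As the sum of the $E_a$ is direct, we can complete $(\xi^1,\dots,\xi^k)$ by $w$ to coordinates on a box. Lemma 16(3) gives statement 1.

**Part 2: An inequality for the normals.** We treat one index $a$ at a time. Write $\xi=\xi^a$, and let $z$ denote all the other coordinates. For $x=(z,\xi)$ and $y=(z',\xi+\Delta)$, expand
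$$f^a(x,y)=g+(\mu I+R)\Delta+O(|\Delta|^2),\qquad\operatorname{tr}R=0,\tag{8}$$
where $g$, $\mu$ and $R$ are analytic functions of $(z,z',\xi)$.

Let $(z_0,\xi_0)$ be a regular point of type $a$ of a body $K$, with normal $\nu\,d\xi$ and $|\nu|=1$. By Part 1, $K$ is locally a cylinder $\{(z,\xi):\xi\in K'\}$. Hence $\nu\,d\xi\in N_K(z,\xi_0)$ for all $z$ near $z_0$.

The set $K'$ contains a ball tangent at $\xi_0$. So there are $\kappa,s_0>0$ such that $\xi_0+s\tau-\kappa s^2\nu^T\in K'$ whenever $|s|\le s_0$, $|\tau|\le1$ and $\nu\tau=0$. Lemma 16(1) and (8) give
$$\nu g+s\,\nu R\tau\le Cs^2$$
at $(z,z',\xi_0)$, for all $z,z'$ near $z_0$. After enlarging $C$ we may take $s=\nu R\tau/(2C)$, and we obtain
$$\nu g+\frac{(\nu R\tau)^2}{4C}\le0.\tag{9}$$

**Part 3: Passing to the limit.** The neighborhood on which (9) holds depends on the body. We remove this dependence by letting $z,z'\to z_0$.

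On a relatively compact box, the sets defined below are globally subanalytic. We use three standard facts about such sets [20,21].

- A set with empty interior is nowhere dense.
- A set-valued map with nonempty values has a selection that is analytic on a dense open set.
- Outside a nowhere dense set of base points, the fiber of the closure of a set equals the closure of its fiber.

Put $\rho=(|g|+|R|^2)^{1/2}$ and
$$\mathcal Y=\{(z,z',\xi,\,g/\rho^2,\,R/\rho):\rho>0\},\qquad
\Gamma(z,\xi)=\{(\gamma,S):(z,z,\xi,\gamma,S)\in\overline{\mathcal Y}\}.$$
Each $\Gamma(x)$ is compact, and its elements satisfy $|\gamma|+|S|^2=1$ and $\operatorname{tr}S=0$. By the third fact we can shrink $U$ so that every element of $\Gamma(z_0,\xi_0)$ is a limit taken with $\xi=\xi_0$ fixed. Dividing (9) by $\rho^2$, we find that every unit normal $\nu$ of type $a$ at $x$ satisfies
$$\nu\gamma+\frac{(\nu S\tau)^2}{4C}\le0\qquad\text{for }(\gamma,S)\in\Gamma(x),\ \ \nu\tau=0,\ \ |\tau|\le1.\tag{10}$$

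*The set of $x$ for which $\Gamma(x)$ contains an element $(0,S)$ is nowhere dense.* Otherwise we select such an $S(x)$ analytically on an open set. By (10), $\nu S$ vanishes on $\ker\nu$, so every normal of type $a$ is a left eigenvector of $S(x)$. On a smaller open set the real left eigenspaces are analytic subbundles with direct sum. They are proper, since $S$ is nonzero and traceless. This contradicts (M). We shrink $U$ to avoid this set.

*The set of $x$ for which $0\in\operatorname{conv}\{\gamma:(\gamma,S)\in\Gamma(x)\}$ is nowhere dense.* Otherwise, using Carathéodory's theorem, we select on an open set an analytic $\gamma(x)\ne0$ that has positive weight in a convex combination equal to $0$. By (10), $\nu$ is non-positive on every term of the combination. Hence $\nu\gamma(x)=0$ for all normals of type $a$, again contradicting (M).

Choose a point $x$ outside both sets. By separation there is $\nu_0\ne0$ with $\nu_0\gamma<-1$ on $\Gamma(x)$. By compactness, on a small box about $x$,
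$$\nu_0g\le-|g|-|R|^2.\tag{11}$$

**Part 4: Conclusion.** For $z'=z$ we have $g=0$. Then (11) gives $R=0$ there. It also gives $D_{z'}g=0$, as one sees by considering opposite increments of $z'$. This proves statement 3. In particular, $\mu(z,z,\xi)$ is a real eigenvalue of $A$, and we may assume that $\mu$ is bounded below by a positive constant.

If some $\Gamma(x)$ is empty, then $g$ and $R$ vanish near $x$, and $\xi$ is a convex factor there. Otherwise we select an analytic $(\gamma(x),S(x))\in\Gamma(x)$ on an open set. Then $\gamma\ne0$, and $Z_a=\gamma\cdot\partial/\partial\xi$ is free by (10) and Lemma 16(3). This proves statement 2.

Finally, translate so that $\xi$ vanishes at a point of $U$, and put $V=\nu_0\xi+\kappa|\xi|^2$. Where $2\kappa|\xi|<\min(1,|\nu_0|)$, we have $dV\ne0$, and (8) and (11) give
$$dV(x)f(x,y)-\mu\,(V(y)-V(x))\le-|R|^2+C|R||\Delta|+(C-\kappa\mu)|\Delta|^2,$$
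with $C$ independent of $\kappa$. The right-hand side is non-positive for large $\kappa$, which proves statement 4. ∎

We will also use Proposition 17 for a family $f_p$ that depends analytically on a parameter $p$. Open sets are then taken in the space of $(p,x)$, and the bundles, coordinates and fields depend analytically on $p$. Each body belongs to one value of $p$. The proof is unchanged, except that $p$ is held fixed together with $\xi$ in Part 3.

Next we construct periodic solutions. Given a ball $B\subset U$, define *words* and their *values* recursively. Every point of $B$ is a word, called a *letter*, and is its own value. If $u,v$ are words and $t>0$, then $\phi_t^v(u)$ is a word, with the evident value, provided that the trajectory stays in $U$ up to time $t$. The set of values is invariant in $U$. It is open, because flows are open maps.

A network can evaluate a word, using one agent for each occurrence of a letter. It first evaluates $u$ and $v$. Then the agent holding $u$ follows the agent holding $v$ for time $t$, with no other edge present.

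We call an open set $U\subset O$ *small in* $O$ if the forward trajectories $\phi_t^y(x)$ with $x,y\in U$ stay in $O$ and converge to $y$ uniformly. Every $c\in O$ has such a neighborhood, as a quadratic Lyapunov function for $-A(c)$ shows.

**Lemma 18.** *Let $U$ be small in $O$, and let $B$ be an open ball with $\overline B\subset U$.*

1. *If every body in $U$ that contains $B$ has $\overline B$ in its interior, then $O$ contains a strongly connected disagreement cycle.*
2. *Let $c\in U$, and suppose that $\phi_t^c(b)$ stays in $U$ for some $b\in B$. If every body in $U$ that contains $B\cup\{c\}$ has $\overline B$ in its interior, then $O$ contains a quasi-strongly connected disagreement cycle.*

*Proof.* In case 2 we also allow $v=c$ in the formation of words. Let $H$ be the set of values. Its closure in $U$ is a body that contains $B$, and in case 2 also $c$. So $H$ is dense in a neighborhood of $\overline B$.

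Let $x\in\overline B$. Since $A(x)$ is invertible, there are $y_1,\dots,y_m\in H$ for which the vectors $f(x,y_l)$ are linearly independent. For small positive $t_l$, the points $\phi^{y_1}_{-t_1}\cdots\phi^{y_m}_{-t_m}(x)$ fill an open set near $x$, which contains some $y_0\in H$. Thus
$$x=\phi^{y_m}_{t_m}\cdots\phi^{y_1}_{t_1}(y_0)$$
is the value of a word whose derivative with respect to its last $m$ times is invertible. Call such a word *steerable*.

Varying these times gives steerable words with the same letters for all points near $x$. By compactness, one finite set $\Lambda\subset B$ of letters suffices for all points of $\overline B$. We may assume $|\Lambda|\ge2$. In particular, each $s\in\Lambda$ is the value of a steerable word $w_s$ with letters in $\Lambda$.

Take one *worker* for each occurrence of a letter in the words $w_s$, with that letter as its *home*. Take also one *keeper* with home $s$ for each $s\in\Lambda$. In case 2, add a leader at $c$ with no incoming edges. One period consists of four phases.

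1. For a time $\varepsilon$, all edges are present except those into the leader.
2. The workers evaluate the words $w_s$, one after another.
3. For a time $T$, the keeper with home $s$ follows the worker holding $w_s$.
4. For a time $T$, each worker follows the keeper with the same home.

By the implicit function theorem, there are small $r,\varepsilon>0$ with the following property. If the workers and keepers start within distance $r$ of their homes, the last $m$ times of each $w_s$ can be adjusted so that it evaluates exactly to $s$. These times are positive and depend continuously on the initial state, and all agents stay in $U$ during phases 1 and 2. We take $r$ so small that the closed $r$-balls about the points of $\Lambda$ are disjoint and lie in $U$.

For large $T$, phases 3 and 4 keep the agents in $O$ and return each of them to within $r$ of its home. The period map is then a continuous map of a product of closed balls into itself. By Brouwer's theorem it has a fixed point.

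Repeating the switching times of this fixed point gives a periodic network and a periodic solution. Keepers with different homes start at different points, so it is not a consensus solution. Phase 1 supplies the required connectivity. ∎

*Proof of Theorem 6(1).* Let $c\in O$, let $\varepsilon$ be small, and take $\delta$ from Definition 5. Let $H$ be the set of values of words in $\Omega$ with letters in $B_\delta(c)$. Since networks evaluate words, $\overline H$ is a body with $c\in\overline H\subset\overline{B_\varepsilon(c)}$. As $\varepsilon$ is arbitrary, every free field vanishes at $c$. So if Proposition 17 is applied in any open subset of $O$, then $w$ is absent and every $\xi^a$ is a convex factor.

For the restricted class of networks, it suffices to approximate the value of each word. To approximate $\phi^v_t(u)$ with undirected edges, produce inductively one agent near $u$ and $M$ agents at a common point near $v$. Then join the first agent to the other $M$ for a time $t/M$. With time rescaled by $M$, the equations are $\dot u=f(u,v)$ and $\dot v=f(v,u)/M$. This gives the approximation as $M\to\infty$.

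To make such a network connected at all times, replace each agent by $M'$ copies and each edge by a complete bipartite graph. Divide all durations by $M'$, and add the edges of a fixed spanning path. In rescaled time, the path contributes $O(1/M')$ to each velocity. By Gronwall's inequality in the maximum norm, the copies approach the original trajectories as $M'\to\infty$. ∎

*Proof of Theorem 9.* Apply Proposition 17 in any open subset of $O$, and take $U$ connected and small in $O$. If $k=0$, all coordinate fields and their negatives are free. The only nonempty body in $U$ is then $U$, and Lemma 18(1) gives a cycle. Hence $k\ge1$, and there is a state function on $U$. ∎

*Proof of Theorem 7(1).* We construct a cascade one block at a time in an arbitrary open subset of $O$, shrinking it as needed. If $m>3$, we first arrange that the eigenvalues are simple there.

Suppose that the blocks $p=(\xi^1,\dots,\xi^{a-1})$ satisfy (3), where $p$ is empty at the start. Complete $p$ to coordinates $(p,u)$ on a box, with $u\in\mathbb R^d$ and $d\ge1$. By (3), $f(x,y)$ is tangent to a leaf $\{p=\text{const}\}$ whenever $x$ and $y$ lie on it. So $f$ restricts to an analytic family of couplings $f_p$ on the leaves. Their linearizations are restrictions of $A$, and they have no quasi-strongly connected disagreement cycles.

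It suffices to find, on some open set, a convex factor $\xi(p,u)$ of this family. Indeed, replacing $y$ by the point with coordinates $(p(x),u(y))$ changes both $f(x,y)$ and $\xi(y)$ by $O(|p(y)-p(x)|)$. Thus $\xi^a=\xi$ satisfies (3).

**Part 1: Many free fields.** Apply Proposition 17 to $f_p$, and suppose that none of its blocks is a convex factor. Let the blocks have sizes $d_1,\dots,d_k$. The fields $Z_b$ and $\partial/\partial w_l$ form pointwise independent free fields $X_1,\dots,X_r$, where
$$r=d-\sum_b(d_b-1).$$
If the eigenvalues are simple, statement 3 gives $d_b=1$ for all $b$, so $r=d$. A block of size $d$ would be a convex factor, by statement 3 and Taylor's formula. So for $d\le3$, at most one block has size $2$ and none is larger. In both cases $r\ge d-1$.

For a point $c$ and small $\varepsilon>0$, the set
$$\Sigma_\varepsilon(c)=\{\exp(t_rX_r)\cdots\exp(t_1X_1)\,c:\ 0<t_l<\varepsilon\}$$
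is an $r$-dimensional submanifold of the leaf through $c$, with $c$ in its closure. Call $c$ *thick* in either of the following cases:

- $r=d$;
- for arbitrarily small $\varepsilon$, one of the fields $X_l$ or $f(\cdot,y)$, $y\in\Sigma_\varepsilon(c)$, is transversal to $\Sigma_\varepsilon(c)$ at some point.

**Part 2: No point is thick.** Suppose that $c$ is thick. Work in its leaf, and let $U'$ be a neighborhood of $c$ that is small in the leaf. For small $\varepsilon$, every body in $U'$ that contains $c$ contains $\Sigma_\varepsilon(c)$. In the second case it also contains the short forward trajectories of the transversal field that start on $\Sigma_\varepsilon(c)$ near the point of transversality.

In either case, all these bodies contain a common nonempty open set, which can be chosen arbitrarily close to $c$. Take a ball $B$ whose closure lies in this set, so close to $c$ that $\phi_t^c(B)$ stays in $U'$. Lemma 18(2) gives a cycle, a contradiction.

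**Part 3: A scalar factor.** It follows that $r=d-1$. Moreover, for every $c$ and all small $\varepsilon$, the set $\Sigma_\varepsilon(c)$ is an integral manifold of the span of the $X_l$. By continuity, the brackets $[X_i,X_j](c)$ lie in that span. The Frobenius theorem gives coordinates $(p,\eta,z)$ on a box, with $\eta$ scalar, whose slices $\{(p,\eta)=\text{const}\}$ are integral manifolds.

Each slice contains some $\Sigma_\varepsilon(c)$ as an open subset. Since $c$ is not thick, $d\eta(x)f(x,y)=0$ for $x,y\in\Sigma_\varepsilon(c)$. By analyticity this holds for all $x,y$ in the slice. Therefore
$$d\eta(x)f_p(x,y)=\mu(x,y)\,(\eta(y)-\eta(x))$$
with $\mu$ analytic. Here $\mu(x,x)$ is a real eigenvalue of $A$, hence positive. So $\eta$ is a convex factor of the family on a smaller box. ∎

*Proof of Corollary 12.* Sufficiency has been proved. For necessity, Theorem 6 or 7 gives the normal form near points that accumulate at $c$. So the eigenvalues at $c$ are real, and there are analytic eigenvector fields $X_1,\dots,X_m$ on a ball about $c$. All blocks are scalar.

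For a product put $\mathcal D_a=\operatorname{span}\{X_b:b\ne a\}$, and for a cascade put $\mathcal D_a=\operatorname{span}\{X_b:b>a\}$. The normal form holds near a point exactly when, for some ordering of the $X_b$, the following two conditions hold there:

- each $\mathcal D_a$ is integrable;
- $f(x,y)\in\mathcal D_a(x)$ whenever $x$ and $y$ lie on one local leaf of $\mathcal D_a$.

One ordering occurs arbitrarily close to $c$. By analyticity, the first condition extends to the ball, so there is a coordinate box about $c$ adapted to all the $\mathcal D_a$. The second condition is then an analytic identity that holds on an open part of the box. It therefore holds throughout the box. ∎

*Proof of Proposition 13.* Let $U$ be a ball about the origin that is small in the given ball, and on which $\varphi'(|x|^2)\ne0$ for $x\ne0$. Choose $c\in U\setminus\{0\}$ and $B=B_{|c|/2}(0)$. The trajectory $\phi_t^c(0)$ stays on the segment from $0$ to $c$.

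Let $K$ be a body in $U$ that contains $B\cup\{c\}$, and let $\nu$ be a normal at a regular point $x$. Then $x\neq0$, and the eigenspaces of the symmetric matrix $A(x)=\varphi I+2\varphi'xx^T$ are $\mathbb Rx$ and $x^\perp$. By Lemma 16(1), $\nu h(y)\le\nu h(x)$ for all $y\in B$. Since $h(B)$ is a neighborhood of the origin, $\nu x>0$. By Lemma 16(2), $\nu$ is therefore a positive multiple of $x^T$.

By Lemma 16(3), all rotation fields and the field $-x$ preserve $K$. Since $m\ge2$, it follows that $K\supset\overline{B_{|c|}(0)}$. Lemma 18(2) gives the cycle. ∎
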